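# What does it cost not to know how many scientists? Tight Bounds for Expanding-Frontier Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Isolated search states can outperform a pooled state when their number is tuned to the world. We ask how much extra budget is needed to do as well without this tuning. We use the expanding-frontier model of Anonymous (2027), with one shared seed and one hidden true hypothesis, and allow any adaptive controller that knows the whole problem except which hypothesis is true. Consider uniform or softmax selection on prerequisite trees with at most $\Delta$ children per hypothesis and bounded expected resolution cost. For large budgets $B$ and $3\le\Delta\le B$, we prove that the worst-case budget overhead is

$$\Theta\big(\sqrt{\log\Delta\cdot\log B}\big).$$

The lower bound uses pairwise hypotheses, identical priors and large effects. It applies to online choice of the state count, pilot runs, and every form of communication. The upper bound is attained by a single state and follows from a new maximal inequality for discovery times. Thus the logarithmic overhead of black-box restarts is unavoidable at large branching, and falls to its square root at bounded branching. For Thompson sampling with a minimum observation count of one, the worst-case overhead is $\Theta(\log B)$ already at $\Delta=3$.

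## 1 Introduction

In expanding-frontier discovery, resolving a hypothesis makes its neighbours available for testing. Anonymous (2027) introduces `ISLAND`, which divides a budget $B$ among $M$ isolated searches of this kind, and characterises the best $M$ through the law of the discovery time. That law depends on where the undiscovered truth lies. The paper therefore proposes pilot estimates, and identifies online choice of $M$ and partial isolation as further directions.

Restart theory supplies a first answer. Trying every dyadic run length costs a factor $O(\log B)$, and no universal cutoff schedule does better in the worst case (Luby et al., 1993). However, this lower bound treats each run as a black box. A discovery system sees the frontier and can reuse what it has resolved. Such access can remove the overhead completely: when runs sample single paths in a tree, Levin tree search matches the best restart cost for every target node (Orseau et al., 2018). Further related work is in App. A.

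We determine what this access is worth for expanding frontiers. The answer depends on how quickly the hypothesis graph can branch. With $\Delta$ children per hypothesis, exposing a large batch of hypotheses takes about $k=\log B/\log\Delta$ consecutive resolutions. The duration of these resolutions fluctuates on the scale $\sqrt k$, and the fluctuation limits how closely a state count can be matched to a target. The resulting overhead is $\log B/\sqrt k$.

**Contributions.** For problems with one shared seed and one hidden target, we obtain three results.

1. **A lower bound for every controller.** We construct Gaussian worlds on trees in which matching tuned uniform or softmax search requires overhead $\Omega(\sqrt{\log\Delta\log B})$.
2. **A matching upper bound.** We prove a maximal inequality for these two rules on all prerequisite trees. It gives the same order of overhead when the baseline effects are known and expected resolution costs are bounded.
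3. **A separation between acquisition rules.** Under Thompson sampling with a minimum observation count of one, trees with three children per hypothesis force the full logarithm.

## 2 The Price of an Unknown State Count

We first recall the model of Anonymous (2027), and then define the comparison.

**Hypotheses and states.** Hypotheses form a finite graph. Hypothesis $h$ has an effect $\mu_h\ne\tau$ and is true if $\mu_h>\tau$. Each test of $h$ returns an independent $\mathcal N(\mu_h,\sigma^2)$ observation. A *state* holds independent Gaussian priors on the effects, and its *belief* in $h$ is the posterior probability that $\mu_h>\tau$.

Fix $m\ge1$ and $0<\eta_-<1/2<\eta_+<1$. The state *accepts* $h$ if, at some time when $h$ has at least $m$ observations, its belief is at least $\eta_+$. It *rejects* $h$ if, at such a time, its belief is at most $\eta_-$. Either event *resolves* $h$. Every state starts from the same true *seed*, which counts as resolved. The *exposed* hypotheses are the seed and all neighbours of resolved hypotheses. An exposed hypothesis stays available for testing after it is resolved.

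**Acquisition rules.** A rule selects among exposed hypotheses and does not depend on the budget.

- *Uniform selection* gives them equal probability.
- *Softmax selection* gives $h$ weight $e^{\beta u(h)}$, where $u(h)\in[0,\log2]$ is the binary entropy of its belief and $\beta\ge0$ is fixed.
- *Thompson sampling* draws independently from their posteriors and selects the largest draw.

**Discovery problems.** A *problem* specifies the graph, the seed and its effect, the rule, and a law from which states independently draw priors. It also gives each non-seed hypothesis a *baseline effect* below $\tau$ and an *alternative effect* above $\tau$. In the *null world*, all of them have their baseline effects. In *world $h$*, only the target $h$ has its alternative effect.

Let $J_h(B,M)$ be the probability, in world $h$, that at least one of $M$ isolated states accepts $h$ when they split $B$ tests as evenly as possible. The targets that tuned `ISLAND` discovers are

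$$\mathcal A_B=\Big\{h:\ \max_{1\le M\le B}J_h(B,M)\ge\tfrac12\Big\}.$$

**Controllers and price.** A *controller* is any randomised adaptive procedure that tests exposed hypotheses. It knows the problem and $B$, but not the world. It may create or retire states, share information among them, and ignore the acquisition rule. As in the source model, only tests are charged.

Let $B'$ be the least budget with which one controller accepts $h$ in world $h$ with probability at least $1/2$, for every $h\in\mathcal A_B$. The *price* of the problem is $\Pi(B)=B'/B$.

**Prerequisite trees.** A problem is on a *prerequisite tree* if its hypotheses form a tree rooted at the seed, with each non-seed exposed exactly when its parent is resolved.

In the source model, hypotheses are adjacent when their sets of variables, or *scopes*, differ by one edit. Every rooted tree can be realised with scopes of size two. Give each vertex a variable, let its scope be this variable together with its parent's, and give the root one extra variable. Adjacent hypotheses are then parent and child, or siblings. Siblings are exposed together, so their adjacency has no effect.

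**Regularity.** For an integer $R$, a problem is *$R$-regular* if, for every non-seed hypothesis, the expected number of its tests needed to resolve it under its baseline effect, and to accept it under its alternative effect, are both at most $R$. The expectations include the prior draw.

## 3 Theoretical Analysis

We reduce the lower bound to counting (Sec. 3.1), construct trees with many discoverable targets (Sec. 3.2), and show that no tree has substantially more (Sec. 3.3). All proofs are in App. B.

### 3.1 Emulation and counting

**Proposition 3.1 (Elementary bounds).** *For every problem and every rule,*

$$\frac{|\mathcal A_B|}{2B}\le\Pi(B)\le4(\log_2B+2).$$

*If $\mathcal A_B$ is nonempty, every controller with budget $B$ succeeds with probability at most $B/|\mathcal A_B|$ for some target in $\mathcal A_B$.*

The upper bound is the restart argument of Luby et al. (1993), and the lower bound is a standard search argument. The substantive question is how large $\mathcal A_B$ can be. Any fixed $M$ discovers at most $2B$ targets with probability at least $1/2$. A growing price therefore requires different state counts to discover different targets.

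### 3.2 Trees with incompatible state counts

**Theorem 3.2 (Many discoverable targets).** *There are an absolute constant $c>0$ and a threshold $B_0(m)$ such that the following hold for $B\ge B_0(m)$.*

*(i) For $3\le\Delta\le B$, there is an $(m+1)$-regular problem on a prerequisite tree with at most $\Delta$ children per hypothesis such that, under both uniform and softmax selection,*

$$|\mathcal A_B|\ge\frac cm\,B\sqrt{\log\Delta\,\log B}.$$

*(ii) For $m=1$ and Thompson sampling, there is a $2$-regular problem on a prerequisite tree with at most three children per hypothesis such that $|\mathcal A_B|\ge cB\log B$.*

*These problems use scopes of size two and one deterministic prior. Their effects are chosen large in terms of $B$ and the model parameters.*

The construction has $\Theta(\log B)$ types of target, with equally many targets of each type. Early types occur in many small batches, and late types in a few large batches. The chains leading to these batches are timed so that each type receives a substantial share of tests at its own local budget. No pilot run can identify the right type, because observations are the same in every world until the target itself is tested.

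### 3.3 A maximal inequality and the sharp price

Let $F_h(t)$ be the probability, in the null world, that one state tests $h$ within its first $t$ tests. Its best discovery rate is

$$\rho_B(h)=\max_{1\le t\le B}\frac{F_h(t)}t.$$

For each fixed $t$, the rates $F_h(t)/t$ sum to at most one. The next result controls the sum when every hypothesis chooses its own $t$.

**Theorem 3.3 (Maximal inequality).** *Consider uniform or softmax selection on a prerequisite tree with at most $\Delta$ children per hypothesis, where $2\le\Delta\le B$. For any effects and any prior law,*

$$\sum_{h\text{ non-seed}}\rho_B(h)\le C_\beta\sqrt{\log\Delta\,\log B},$$

*where $C_\beta$ depends only on $\beta$. If the problem is $R$-regular, a controller using one state achieves*

$$\Pi(B)\le72\,R\,C_\beta\sqrt{\log\Delta\,\log B}.$$

This controller works through the hypotheses with $\rho_B(h)\ge1/(2B)$, parents first. Combining the three results determines the price.

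**Corollary 3.4 (Sharp price).** *Fix $m$, $\beta$ and $R\ge m+1$, and let $B$ be sufficiently large. The supremum of $\Pi(B)$ over $R$-regular problems has the following orders, with constants depending only on $m,\beta,R$.*

| Rule | Hypothesis graphs | Worst-case price |
|---|---|---|
| Uniform or softmax | Prerequisite trees with at most $\Delta$ children, $3\le\Delta\le B$ | $\Theta(\sqrt{\log\Delta\log B})$ |
| Uniform or softmax | All graphs | $\Theta(\log B)$ |
| Thompson, $m=1$ | Prerequisite trees with at most three children | $\Theta(\log B)$ |

The second row follows by taking $\Delta=B$. The third differs from the first because, on our hard instances, Thompson sampling avoids resolved hypotheses. Uniform search keeps retesting them, and a controller can save those tests.

## 4 Discussion

The optimal state count contains information about the target, which a controller may be unable to acquire cheaply. In the worst case, online selection, pilot estimates and partial isolation all need an unbounded budget overhead to match the tuned count. On general graphs, trying all dyadic local budgets is optimal up to a constant. On bounded-degree trees under uniform or softmax selection, knowledge of the problem reduces the worst-case overhead from $\log B$ to $\sqrt{\log B}$.

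**Limitations.** We treat one seed, one target and cumulative acceptance. The controller in Theorem 3.3 needs the tree and the baseline effects, and we do not bound its computation. The lower bound is asymptotic, has large unoptimised constants, and makes no prediction at the budgets of the source paper's experiments. For its LUCB-style rule we have only Proposition 3.1.

**Implications and future directions.** Two questions remain open. The first is whether a controller can attain the square-root bound while learning the tree and the effects. The second is the price of uniform search on bounded-degree graphs with cycles, which our results place between the orders $\sqrt{\log B}$ and $\log B$.

## Supplementary Information

## A Related Work

**Restarts.** Luby et al. (1993) prove matching logarithmic bounds for universal cutoff sequences. Scaman (2023) refines the overhead in terms of runtime quantiles, again with black-box access. Bae (2026) bounds the value of adaptivity when independent restarts are divided among optimisation instances with unknown optima. None of these models allows work to be reused inside a run.

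**Policy-guided tree search.** Orseau et al. (2018) show that a node of depth $d$, sampled with probability $\pi$ by a path policy, can be found in $d/\pi$ expansions. Their enumeration is the closest precedent for our controller. Theorem 3.2 shows that a constant-overhead guarantee of this kind is impossible when runs grow a frontier.

**Proof techniques.** The Poisson-clock representation of growth is classical (Athreya & Karlin, 1968; Richardson, 1973). The sum in Theorem 3.3 resembles the normalising sum of universal coding (Shtarkov, 1987), and bounding such sums through Fisher information follows an idea of Rissanen (1996). Lemma B.1 applies this idea to arbitrary mixtures of shifted Gamma laws.

**Distinction.** Our lower bound allows full knowledge of the graph and unrestricted reuse of evidence. Our upper bound goes below the black-box logarithm whenever $\log\Delta=o(\log B)$.

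## B Formal Analysis and Proofs

Logarithms are natural unless marked, and $C$ denotes an absolute constant that may change. Write $\Gamma_r$ for a sum of $r$ independent unit exponentials and $G_r$ for its distribution function. Thus $G_r(s)=\Pr\{\mathrm{Poisson}(s)\ge r\}$ for $s\ge0$, and $G_r'=G_{r-1}-G_r$ on $(0,\infty)$. For $r\ge1$ we use the standard facts that $G_r$ is log-concave and that $G_r(r)\ge1/2$ (for the latter, see Chen & Rubin, 1986).

### B.1 Emulation and counting

*Proof of Proposition 3.1.* Let $p_h$ be the probability that a controller with budget $B'$ tests $h$ in the null world. Then $\sum_hp_h\le B'$. World $h$ and the null world can be coupled to agree until $h$ is first tested. Acceptance requires a test, so success in world $h$ has probability at most $p_h$. Averaging over $\mathcal A_B$ gives both lower-bound statements.

For the upper bound, run $\lfloor4B/t\rfloor$ independent states with budget $t$, for each power of two $t<2B$. This costs at most $4B(\log_2B+2)$ tests. Given $M$, the least power of two $t\ge\lceil B/M\rceil$ satisfies $t<2B$ and $M<4B/t$. The states at this scale therefore succeed with probability at least $J_h(B,M)$. ∎

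### B.2 Continuous-time representation

Give each hypothesis an independent unit-rate Poisson clock, started when it is exposed. Under uniform selection, every ring is a test. Under softmax, put $\Lambda=2^\beta$ and let a ring of $h$ be a test with probability $e^{\beta u(h)}/\Lambda$. In both cases the sequence of tests has the required law. We set $\Lambda=1$ for uniform selection.

Let $V(s)$ be the number of exposed hypotheses at time $s$, and put

$$W(s)=\int_0^sV(v)\,dv.$$

When time is measured by $W$, the rings form a unit-rate Poisson process.

The number $N_h\ge1$ of rings needed to resolve $h$ depends only on the prior, the observations of $h$, and the coins deciding which of its rings are tests. It is independent of all ring times. It is finite almost surely, because the strong law makes the belief converge to $0$ or $1$.

### B.3 A smoothing inequality

**Lemma B.1 (Shifted Gamma mixtures).** *Let $D$ be finite and $k\ge4$. For $h\in D$, let $a_h\in\mathbb R$ and let $r_h\ge k$ be an integer. Let $g_h$ be the density of $a_h+\Gamma_{r_h+1}$, and put*

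$$U(s)=1+\sum_{h\in D}G_{r_h}(s-a_h).$$

*Then*

$$\sum_{h\in D}\sup_s\frac{g_h(s)}{U(s)}\le\frac{2\log(1+|D|)}{\sqrt k}.$$

*Proof.* Put $P(s)=1+\sum_h\int_{-\infty}^sg_h$. Then $U=P+P'$, and both $P$ and $U$ increase from $1$ to $1+|D|$.

For $s>a_h$, let $\psi_h=r_h/(s-a_h)$. We have $g_h'=g_h(\psi_h-1)$ and $\psi_h'=-\psi_h^2/r_h$. Terms indexed by $h$ are taken to be zero for $s\le a_h$. Since $r_h\ge4$, the sums below are continuously differentiable. Define

$$x_h=\frac{g_h}U,\qquad q=\sum_hx_h,\qquad\omega=1+\frac{U'}U=1+\sum_hx_h\psi_h,\qquad Q=\sum_hx_h(\psi_h-\omega)^2.$$

Direct differentiation gives $x_h'=x_h(\psi_h-\omega)$ and

$$\omega'=Q+\omega q'-\sum_h\frac{x_h\psi_h^2}{r_h}.$$

The last sum is at most $(2Q+2q\omega^2)/k$. As $k\ge4$,

$$(\log\omega-q)'\ge\frac Q{2\omega}-\frac{2q\omega}k.$$

At both ends of the real line, $\omega\to1$ and $q\to0$. Integrating gives $\int Q/\omega\le(4/k)\int q\omega$.

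Next, $q=P'/U\le\min\{1,P'/P\}$, so

$$\int q\omega\le\int\frac{P'}P+\int\frac{U'}U=2\log(1+|D|).$$

Each $x_h$ vanishes at both ends of the line. Two applications of Cauchy–Schwarz now give

$$\sum_h\sup_sx_h\le\frac12\int\sum_h|x_h'|\le\frac12\int\sqrt{qQ}\le\frac12\Big(\int q\omega\int\frac Q\omega\Big)^{1/2}\le\frac1{\sqrt k}\int q\omega.\qquad∎$$

### B.4 The maximal inequality

Let $e_h$ be the exposure time of $h$ and $\zeta_h$ the time of its first ring.

**Lemma B.2 (One range of budgets).** *Fix a prerequisite tree with at most $\Delta\ge2$ children per vertex, finite counts $N_h\ge1$, and a power of two $t_h$ for each non-seed $h$. Let $k\ge8$ be an integer and $T=\Delta^{8k}$. Then*

$$\mathbb E\sum_{h:\,T\le t_h<T^2}\frac{\mathbf1\{W(\zeta_h)\le t_h\}}{t_h}\le\frac{C\log T}{\sqrt k}.$$

*Proof.* Call a power of two in $[T,T^2)$ a *scale*. There are at most $\log_2T+1$ scales.

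**Step 1: starting from a large frontier.** We may assume that the tree has at least $\sqrt T$ vertices, since otherwise the sum is at most one. Wait until $V$ first reaches $\sqrt T$, when $V\le\sqrt T+\Delta\le2\sqrt T$. Condition on the past, and reset time and $W$ to zero. For hypotheses not yet exposed, this can only increase their terms in the sum. From now on, $V\ge\sqrt T$.

By memorylessness, the remaining process has the same form. It runs on a forest whose roots are the exposed, unresolved vertices, each with its remaining ring count. Measure depth from these roots, and call a vertex *deep* if its depth is at least $k$.

At most $2\sqrt T\Delta^k=2T^{5/8}$ vertices are not deep, including those already resolved. They contribute at most one to the sum. Let $X$ be the contribution of the deep vertices.

**Step 2: anchors and concentration.** If $h$ is deep and has depth $d$, its *anchor* is its ancestor at depth $k(\lfloor d/k\rfloor-1)$. Let $a_h$ be the exposure time of the anchor, taken to be zero for roots. Given $a_h$, the times $e_h$ and $\zeta_h$ have the laws of

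$$a_h+\Gamma_{r_h}\quad\text{and}\quad a_h+\Gamma_{r_h+1}$$

for a fixed integer $r_h\ge k$. Let $g_h$ be the second of these densities. Each anchor serves a *group* of at most $b=\Delta^{2k}=T^{1/4}$ vertices.

Suppose that each $Y_h\in[0,1]$ is a fixed function of $(e_h,\zeta_h)$, and put $\widehat Y_h=\mathbb E[Y_h\mid a_h]$. We claim that, with probability at least $1-4e^{-\ell}$,

$$\sum_hY_h\le2\sum_h\widehat Y_h+2b\ell,\qquad\sum_h\widehat Y_h\le2\sum_hY_h+4b\ell.\tag{1}$$

To prove this, divide the anchors into two classes according to the parity of their depth divided by $k$. Order each class by depth. Before processing an anchor, reveal all clocks at smaller depths and the clocks used by earlier groups in its class. This determines its exposure time. Its own group uses only the first $2k$ levels of its subtree, and those clocks have not been revealed.

Let $Z\in[0,1]$ be the group's sum of $Y_h$ divided by $b$. Its conditional mean $\widehat Z$ is the corresponding sum of $\widehat Y_h$ divided by $b$. The inequalities $e^Z\le1+2Z$ and $e^{-Z}\le1-Z/2$ show that

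$$\exp\sum(Z-2\widehat Z)\quad\text{and}\quad\exp\sum(\widehat Z/2-Z)$$

both have expectation at most one, where the sums run over one class. Markov's inequality for the two classes proves (1).

**Step 3: a good event.** Take $\ell=10\log T$. For every grid point $s\in T^{-1}\mathbb Z\cap(0,2T^{3/2}]$, apply (1) to the families

$$Y_h=\frac{(s-e_h)_+}s\qquad\text{and}\qquad Y_h=\mathbf1\{t_h=t,\ \zeta_h\le s\}\quad\text{for each scale }t.$$

Also require that, for each scale $t$, at most $4t$ rings occur while $W\le2t$. A union bound and the Poisson tail bound show that all these requirements hold with probability $1-O(T^{-6})$.

On this event, $V\le2\sqrt T+4\Delta t\le5\Delta t$ while $W\le2t$. Hence $W$ needs time at least $1/(5\Delta)\ge1/T$ to pass from $t$ to $2t$. There is therefore a grid point $s_t$ with

$$t\le W(s_t)\le2t,\qquad s_t\le2t/\sqrt T.$$

Let $s_*=\max_ts_t$, and let $D$ be the set of deep vertices with $a_h\le s_*$. Then $|D|\le bV(s_*)\le T^3-1$. Define $U$ from these vertices as in Lemma B.1. The second inequality in (1), applied to the first family, gives

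$$\int_0^{s_t}U\le s_t+2W(s_t)+4b\ell s_t\le5t,\tag{2}$$

where the last step uses $T\ge2^{64}$.

**Step 4: summing over scales.** If $W(\zeta_h)\le t$, then $\zeta_h\le s_t$. On the good event, the first inequality in (1), followed by (2) and Lemma B.1, gives

$$\begin{aligned}X&\le\sum_t\frac1t\Big(2\sum_{h\in D:\,t_h=t}\int_0^{s_t}g_h+2b\ell\Big)\\&\le10\sum_{h\in D}\sup_s\frac{g_h(s)}{U(s)}+\frac{4b\ell}T\ \le\ \frac{60\log T}{\sqrt k}+1.\end{aligned}$$

Lemma B.1 is deterministic, so it applies to the random set $D$ and the random shifts.

Finally, $X$ is always at most the sum over scales of $t^{-1}$ times the number of rings while $W\le t$. Thus $(\mathbb EX^2)^{1/2}\le C\log T$. By Cauchy–Schwarz, the complement of the good event contributes $O(T^{-3}\log T)$. ∎

*Proof of Theorem 3.3.* Between successive tests, $V$ and the selection weights are constant, and tests occur at rate at least $V/\Lambda$. The increments of $W$ between tests are therefore bounded by $\Lambda$ times independent unit exponentials. These exponentials are independent of the sequence of tests and outcomes. Markov's inequality gives

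$$F_h(t)\le2\Pr\{W(\zeta_h)\le2\Lambda t\}.$$

Choose $t$ attaining $\rho_B(h)$, and round $2\Lambda t$ up to a power of two $t_h\le4\Lambda B$. Then

$$\rho_B(h)\le8\Lambda\,\frac{\Pr\{W(\zeta_h)\le t_h\}}{t_h}.$$

Condition on all counts $N_h$. For each fixed $t$, the ratios $\Pr\{W(\zeta_h)\le t\}/t$ sum to at most one, because the expected number of rings while $W\le t$ is $t$. The hypotheses with $t_h<\Delta^{64}$ thus contribute $O(\log\Delta)$ to the sum of ratios.

Apply Lemma B.2 to the other hypotheses, with $k=8,16,32,\ldots$ and $T=\Delta^{8k}\le4\Lambda B$. The bounds $C\sqrt{\log\Delta\log T}$ form a geometric series. Averaging over the counts and using $\Delta\le B$ proves the maximal inequality.

For the controller, let $\mathcal D=\{h\text{ non-seed}:\rho_B(h)\ge1/(2B)\}$. Coupling world $h$ with the null world gives

$$J_h(B,M)\le\sum_iF_h(B_i)\le B\rho_B(h),$$

where $B_i$ are the local budgets. Hence $\mathcal A_B\subseteq\mathcal D$, and the maximal inequality gives

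$$|\mathcal D|\le2C_\beta B\sqrt{\log\Delta\log B}.$$

A parent must be tested before its child, so $\mathcal D$ contains all non-seed ancestors of its members.

The controller draws one prior and visits $\mathcal D$ with parents first. It tests each hypothesis until that hypothesis is resolved and has at least $8R$ observations. The expected cost is at most $9R|\mathcal D|$, so it finishes within $36R|\mathcal D|$ tests with probability at least $3/4$. The target is accepted within its first $8R$ observations with probability at least $7/8$. Both events hold with probability at least $5/8$. ∎

### B.5 Timing the prerequisite chains

For the lower bound, we first study the *ideal process*: selection is uniform, and every non-seed is resolved at exactly its $m$-th test. A vertex at depth $d$ is then resolved at a time distributed as $\Gamma_{md}$.

Fix $\Delta\ge3$ and an integer $n$ sufficiently large in terms of $m$. Put

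$$\delta=\min\{\lfloor\log_2\Delta\rfloor,n\},\qquad k=\Big\lceil\frac{3n}\delta\Big\rceil,\qquad z=\frac1{4m\sqrt k},\qquad\theta=\frac z{100},\qquad w=\frac{64}\theta.$$

Thus $3\le k\le3n$ and $\theta\le1/(400m)$. Define

$$\varphi(v)=\begin{cases}22\theta v,&v\ge0,\\\theta v/8,&v<0.\end{cases}$$

**Lemma B.3 (Chain lengths).** *For $s\in[n/\theta^2,2n/\theta^2]$ and $d\in[n/2,n]$, there is an integer $p$ with $n<p\le2s$ such that $2^dG_{mp}(s)\ge2/3$ and*

$$2^dG_{m(p-l)}(s+v)\le(3/2)^le^{\varphi(v)}\qquad(0\le l\le n,\ v\in\mathbb R).\tag{3}$$

*Proof.* Let $p$ be the least integer with $2^dG_{mp}(s)\le1$. For integers $r\ge s$, Stirling's formula and the Poisson Chernoff bound give

$$\frac{e^{-(r-s)^2/s}}{e\sqrt r}\le G_r(s)\le e^{-(r-s)^2/(2r)}.$$

We have $n\le\theta^2s\le2n$ and $s=O(m^2n^2)$. For large $n$, the lower bound exceeds $2^{-n/2}$ at $r=\lceil s+\theta s/4\rceil$. The upper bound is less than $2^{-n}$ for $r\ge s+2\theta s$. Therefore

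$$s+\theta s/4<mp\le s+2\theta s+m.$$

Since $\theta s\ge400mn$, every integer $r\in[m(p-n),mp]$ lies in $[s+\theta s/8,\ s+3\theta s]$.

For such $r$, put

$$\lambda_r=\frac{G_r'(s)}{G_r(s)}=\frac{G_{r-1}(s)}{G_r(s)}-1.$$

Comparing successive Poisson probabilities gives $\lambda_r\ge r/s-1\ge\theta/8$. With $I=\lfloor1/(4\theta)\rfloor\le\theta s$, it also gives

$$\frac1{\lambda_r}=\sum_{i\ge1}\frac{s^i}{r(r+1)\cdots(r+i-1)}\ge I(1+4\theta)^{-I}\ge\frac1{22\theta}.$$

Hence $\lambda_r\in[\theta/8,22\theta]$. As $(1+22\theta)^m\le3/2$, we obtain $G_{m(p-l)}(s)\le(3/2)^lG_{mp}(s)$. The case $l=1$ and the minimality of $p$ give $2^dG_{mp}(s)\ge2/3$. Log-concavity gives $G_r(s+v)\le G_r(s)e^{\lambda_rv}\le G_r(s)e^{\varphi(v)}$, which proves (3). ∎

### B.6 The hard tree

**Construction.** Let $L=\lfloor n/4200\rfloor$. For each *type* $1\le j\le L$, put

$$d_j=n-2100j,\qquad c_j=3n-d_j,\qquad s_j=\frac n{\theta^2}+jw.$$

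The pair $(s_j,d_j)$ satisfies the assumptions of Lemma B.3. Let $p_j$ be the resulting chain length.

Start with a complete binary tree of depth $n$, rooted at the seed. To each of its vertices at depth $d_j$, attach a new path ending at depth $p_j$. The endpoint is a *head* of type $j$. The tree built so far is the *skeleton*. It has at most $2^n\operatorname{poly}(m,n)$ vertices.

Each head of type $j$ is the root of a *batch*. This is a tree of height $k$ with $2^{\max\{0,c_j-\delta y\}}$ vertices at height $y$, with children distributed evenly. It has $2^{c_j}$ leaves, which we call *targets of type $j$*. Since $k\le3n\le2c_j$, it has at most $2^{c_j-y/2}$ vertices at height $y$.

Every vertex has at most $\max\{3,2^\delta\}\le\Delta$ children. Each type has $2^{d_j+c_j}=2^{3n}$ targets.

**Lemma B.4 (Batch growth).** *For every real $v$, the expected number of vertices below a type-$j$ head that are exposed within time $mk+v$ after its resolution is at most $15\cdot2^{c_j}\min\{1,e^{zv}\}$.*

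*Proof.* The batch has at most $4\cdot2^{c_j}$ vertices. A vertex at height $y<k$ is exposed after a time $\Gamma_r$ with $r=m(k-y-1)$. Chernoff's bound gives

$$\Pr\{\Gamma_r\le mk+v\}\le e^{z(mk+v-r)+z^2r/2}\le e^{zv+(y+1)/4+1/32}.$$

Multiply by $2^{c_j-y/2}$ and sum over $y$. The result is at most $15\cdot2^{c_j}e^{zv}$. ∎

**Lemma B.5 (Each type has its own budget).** *In the ideal process, every target of type $j$ is resolved within $t_j=\lceil C2^{c_j}/\theta\rceil$ tests with probability at least $2^{-d_j}/6$. If selection is instead uniform among unresolved exposed hypotheses, the same holds with $t_j=\lceil Cm2^{c_j}\rceil$.*

*Proof.* Fix a target $h$ of type $j$. Let $H$ be the event that its head is resolved during $[s_j-w,s_j]$. Lemma B.3 gives

$$\Pr(H)\ge(2/3-e^{-8})2^{-d_j}\ge0.6\cdot2^{-d_j}.$$

Condition on the resolution durations along the path to this head, and suppose that $H$ holds. All probabilities and expectations below are conditional in this way. Put $S=s_j+mk$. Since $G_{mk}(mk)\ge1/2$, the target is resolved by time $S$ with probability at least $1/2$. It remains to bound the number of tests made by then.

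**Competing heads.** Let $A_i(a)$ be the expected number of type-$i$ heads, other than the head of $h$, resolved by time $a$. At most $2^{d_i-l}$ of them share exactly $l$ non-seed ancestors with that head, and $l\le d_i$. Each needs a further independent time $\Gamma_{m(p_i-l)}$. By (3),

$$A_i(a)\le\sum_{l=0}^{d_i}2^{d_i-l}G_{m(p_i-l)}(a)\le4e^{\varphi(a-s_i)}.\tag{4}$$

For $i>j$, put $b_i=s_j+(i-j)w/2$. Let $\Omega$ be the event that, for all $i>j$, no type-$i$ head is resolved before $b_i$. Since $b_i-s_i=-(i-j)w/2$, inequality (4) gives

$$\Pr(\Omega^c)\le4\sum_{x\ge1}e^{-4x}<0.08.$$

**Exposed batches.** Fix $v\ge0$. Clocks below the heads are independent of the skeleton. By Lemma B.4, a type-$i$ head resolved at time $a$ contributes at most

$$15\cdot2^{c_i}\min\{1,e^{z(s_j-v-a)}\}$$

exposed vertices at time $S-v$, in expectation. We sum the minimum in three cases.

1. For the head of $h$, we have $a\ge s_j-w$. The minimum is at most $e^{\theta(w-v)/8}=e^8e^{-\theta v/8}$.

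2. For the other heads of type $i\le j$, the expected sum is
$$\int_0^\infty ze^{-zy}A_i(s_j-v+y)\,dy\le8e^{1408(j-i)}e^{-\theta v/8}.$$
Here we used (4), $z=100\theta$, and the fact that $\varphi$ has slopes between $\theta/8$ and $22\theta$.

3. For heads of type $i>j$, the event $\Omega$ forces $a\ge b_i$. The expected sum, restricted to $\Omega$, is at most
$$e^{-zv}\int_{b_i}^\infty ze^{-z(y-s_j)}A_i(y)\,dy\le8e^{-zv}e^{-1600(i-j)}.$$
Here we used $A_i(y)\le4e^{22\theta(y-s_j)}$ for $y\ge s_j$, and $zw=6400$.

Now $2^{c_i}=2^{c_j}2^{2100(i-j)}$ and $1409<2100\log2<1599$. Both series over $i$ therefore converge geometrically. The expected number of exposed non-skeleton vertices at time $S-v$, restricted to $\Omega$, is at most $C2^{c_j}e^{-\theta v/8}$.

The skeleton contributes at most $2^n\operatorname{poly}(m,n)\le2^{c_j}$ to each of $V(S)$ and $W(S)$. Setting $v=0$, and then integrating over $v$, gives

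$$\mathbb E[V(S)\mathbf1_\Omega]\le C2^{c_j},\qquad\mathbb E[W(S)\mathbf1_\Omega]\le C2^{c_j}/\theta.$$

**Counting tests.** By time $S$, at most $mV(S)$ tests have gone to unresolved hypotheses. Given all resolution durations, the tests of resolved hypotheses have mean at most $W(S)$. As $m\le1/\theta$, Markov's inequality shows that, for a suitable constant in $t_j$, the event $\Omega$ occurs together with more than $t_j$ tests with probability at most $0.1$.

The conditional success probability is thus at least $0.5-0.08-0.1>0.3$. Multiplying by $\Pr(H)$ proves the first claim.

Discarding all rings at resolved vertices gives uniform selection among unresolved exposed hypotheses. That process makes at most $mV(S)$ tests by time $S$, so the same argument proves the second claim. ∎

### B.7 Gaussian worlds and the lower bound

*Proof of Theorem 3.2(i).* In the ideal process, take $M_j=6\cdot2^{d_j}$ independent states with at least $t_j$ tests each. By Lemma B.5, they resolve any given type-$j$ target with probability at least $1-e^{-1}>0.6$. For an absolute constant $C_1$ and every $j$,

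$$M_jt_j\le C_1m2^{3n}\sqrt k.$$

Choose the largest $n$ for which the right side is at most $B$. Increasing $n$ by one at most doubles $k$, so

$$2^{3n}\ge\frac{B}{Cm\sqrt k}.$$

For $B\ge B_0(m)$ and $\Delta\le B$, we also have $n=\Theta(\log B)$, $\delta=\Theta(\log\Delta)$ and $k\le4n/\delta$, with absolute implied constants. The number of targets is therefore

$$L2^{3n}\ge\frac cmB\sqrt{\log\Delta\log B}.$$

It remains to realise the ideal process in the Gaussian model. Give every hypothesis the prior $\mathcal N(\tau-\gamma,\sigma^2)$. Let all baseline effects be $\tau-\gamma$. Let the seed's effect and all alternative effects be $\tau+\gamma^2$.

Keep the tree and $B$ fixed, and let $\gamma\to\infty$. Throughout the first $B$ tests, beliefs in untested or false hypotheses tend to zero in probability, and beliefs in tested true hypotheses tend to one. Consequently, each non-seed is correctly resolved at its $m$-th test with probability tending to one. All entropies tend to zero, so softmax probabilities tend to uniform probabilities.

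The finite sequence of tests and resolutions thus converges in total variation to the ideal process. There are finitely many targets and states. For sufficiently large $\gamma$, every target $h$ of type $j$ therefore satisfies $J_h(B,M_j)\ge1/2$ under both rules.

For large $\gamma$, the probability that the correct threshold is not met at the $i$-th observation is at most $e^{-c'\gamma^2i}$, where $c'>0$ depends only on the model parameters. Summing over $i\ge m$ shows that the problem is $(m+1)$-regular. ∎

*Proof of Theorem 3.2(ii).* Use the same tree with $\Delta=3$ and $m=1$. Give every hypothesis the prior $\mathcal N(\tau+\gamma,\sigma^2)$. Let baseline effects be $\tau-\gamma^2$, and let true effects be $\tau+\gamma/2$.

As $\gamma\to\infty$, one test correctly resolves a non-seed with probability tending to one. Moreover, one test lowers the posterior mean of any hypothesis by at least $\gamma/5$ with probability tending to one, while posterior variances stay at most $\sigma^2$. In the limit, Thompson sampling therefore selects an untested candidate whenever one exists, and does so uniformly by symmetry.

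Apart from at most one test of the seed, this is the second process in Lemma B.5. With $M_j=6\cdot2^{d_j}$, we now have $M_j(t_j+1)\le C_22^{3n}$. Choose the largest $n$ with $C_22^{3n}\le B$. For sufficiently large $\gamma$, all

$$L2^{3n}\ge cB\log B$$

targets belong to $\mathcal A_B$. The same Gaussian tail bound as in part (i) gives $2$-regularity. ∎
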